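# Reward-Free Exploration with Adaptively Designed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free reinforcement learning, an agent explores an MDP once and then plans for reward functions supplied afterwards. A principal use is reward design, where each reward is written after inspecting the policies returned for earlier ones. Existing guarantees that allow such reuse of data are quadratic in the number of states. Those that are linear require the rewards to be fixed in advance.

We show that adaptivity costs only logarithmic factors. With $S$ states, $A$ actions and horizon $H$, our algorithm explores for
$$\tilde O\big(H^3SA\min\{S,\log M\}/\epsilon^2\big)$$
episodes and returns $\epsilon$-optimal policies for $M\ge2$ adaptively chosen rewards, even if their designer knows the true MDP. For stationary transitions, $H^3$ improves to $H^2$. The bounds hold for every $\epsilon\in(0,H]$ with no lower-order term, and both are minimax optimal up to logarithmic factors. The algorithm runs in polynomial time and, given an episode budget, does not need to know $M$.

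## 1 Introduction

A reward function is seldom right on the first attempt. Its designer writes one down, looks at the resulting policy, finds something undesirable, and tries again. Collecting new data for every attempt is wasteful, since the dynamics stay the same.

Jin, Krishnamurthy, Simchowitz and Yu [9] introduced reward-free exploration for this situation. Their main theorem shows that $\tilde O(H^5S^2A/\epsilon^2+H^7S^4A/\epsilon)$ episodes suffice for any number of adaptively chosen rewards. Ménard et al. [14] reduced this to $\tilde O(H^3S^2A/\epsilon^2)$. Both results deal with adaptivity by being correct for all rewards at once, and for that requirement the second rate is optimal [15]. It is $S$ times the cost of learning a single task.

A real designer tries far fewer than all rewards. For a short list fixed in advance, a union bound removes the extra factor $S$ from the leading term [12, 15, 18]. That argument fails under trial and error, because the returned policies reveal the data.

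For example, suppose an action leads to a uniformly random state, has been sampled $n$ times, and the planner optimizes the empirical model. The designer puts reward $1$ on one successor and offers a competing action worth $1/S$. The planner's choice reveals whether that successor is overrepresented in the sample. After $S$ such trials, the designer rewards all overrepresented states. The empirical value is now wrong by order $\min\{1,\sqrt{S/n}\}$, the same order as for the worst reward. This leads to our question:

> **Can a learner serve a long sequence of adaptively designed rewards for nearly the price of one?**

**Our Contributions.** We answer affirmatively, and determine the sample complexity up to logarithmic factors for every number $M$ of rewards. The table compares episode counts, omitting logarithms other than $\log M$.

| Transitions | Work | Rewards served | Episodes |
|---|---|---|---|
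| non-stationary | Jin et al. [9] | all | $H^5S^2A/\epsilon^2+H^7S^4A/\epsilon$ |
| | Ménard et al. [14] | all | $H^3S^2A/\epsilon^2$ |
| | Li et al. [12] | polynomially many, fixed | $H^3SA/\epsilon^2+H^6S^4A^4/\epsilon$ |
| | Ridel and Cohen [15] | polynomially many, fixed | $H^3SA/\epsilon^2+H^4S^2A/\epsilon$ |
| | Chen and Zhang [4] | $M$, known before exploring | $H^3SA\log M/\epsilon^2$ |
| | **Theorem 3.1** | **$M$, adaptive** | $H^3SA\min\{S,\log M\}/\epsilon^2$ |
| stationary | Zhang, Du and Ji [17] | all | $H^2S^2A/\epsilon^2$ |
| | **Theorem 3.1** | **$M$, adaptive** | $H^2SA\min\{S,\log M\}/\epsilon^2$ |

For polynomially many adaptive rewards we save a factor $S$ over [14, 17], up to logarithms. The saving remains polynomial up to $M=\exp(S^{1-c})$, for any fixed $c>0$. The same dataset also recovers the known rates for all rewards at once, with more logarithmic factors than in [14].

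**Technical Novelty.** The main difficulty is to estimate the next-state mean of a value function that depends on earlier estimates from the same samples. We arrange the samples of each transition distribution in a chain of models. Neighboring models are moved toward each other whenever they disagree on a query. A weighted potential shows that the possible number of corrections halves along each link. The last model is therefore never corrected, and it certifies the answers of the first.

We use these estimators during exploration too. They handle three dependencies in the same way: the designer's dependence on earlier policies, the exploration targets' dependence on earlier episodes, and the reuse of a stationary kernel across steps. This is why no lower-order $S^2$ term appears.

**Related work.** Kaufmann et al. [10] gave an intermediate improvement of [9], and Zhang, Ma and Singla [18] studied finitely many tasks hidden during exploration. The closest rate to ours is that of Chen and Zhang [4]. Their learner receives the list of rewards before exploring and uses it to choose its policies.

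Our exploration phase borrows several ideas. Intrinsic rewards of order $1/n$ come from [14], and the total-variance argument is standard [1]. Using one set of episodes to decide how many samples to keep from another appears in [11]. Chen and Zhang [4] use it online under the name *sealed replay*. They also shrink continuation values in place of subtracting a bonus, as we do.

Our estimator draws on adaptive data analysis [6, 7]. Correcting a multiplicative-weights model only when it errs is due to Hardt and Rothblum [8]. Union bounds over short transcripts appear in [3, 7]. Roth, Tolbert and Weinstein [16] use disagreement between two predictors to improve them.

The guarantee of private multiplicative weights [2] needs order $\alpha^{-3}$ samples for accuracy $\alpha$, whereas we need $\alpha^{-2}$ and an error that scales with the variance. The cubic rate is necessary for methods that also reproduce the sample means [13]. Our estimator is not required to reproduce them.

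## 2 Preliminaries

An episodic MDP has states $\mathcal S$, actions $\mathcal A$ and horizon $H$, with $S=|\mathcal S|\ge2$ and $A=|\mathcal A|\ge2$. An episode draws $s_1$ from an unknown distribution. At each step $h\in[H]$, the agent picks $a_h$ and observes $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$. A reward function is a collection of maps $r_h:\mathcal S\times\mathcal A\to[0,1]$. We write
$$V^\pi(r)=\mathbb E_\pi\sum_{h=1}^Hr_h(s_h,a_h),\qquad V^\star(r)=\max_\pi V^\pi(r),$$
and call $\pi$ $\epsilon$-optimal for $r$ if $V^\star(r)-V^\pi(r)\le\epsilon$.

We treat two cases together, and the learner knows which one applies.

- In the *non-stationary* case, a *row* is a triple $x=(h,s,a)$. There are $D=SAH$ rows.
- In the *stationary* case, $\mathbb P_h$ does not depend on $h$ and a row is a pair $x=(s,a)$. There are $D=SA$ rows. Rewards may still depend on $h$.

Let $P_x$ be the next-state distribution of row $x$, and let $x_h$ be the row used at step $h$ of an episode. For a distribution $q$ and a function $f$ on $\mathcal S$, we write $qf$ for the mean and $\operatorname{Var}_q(f)$ for the variance. Logarithms are natural unless marked otherwise. The notation $\tilde O$ hides polylogarithmic factors in $S,A,H,1/\epsilon$ and $\log(1/\delta)$. It hides nothing that depends on $M$.

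**Reward-free Exploration.** The interaction has two phases.

> **Protocol 1 (Exploration and adaptive reward design).**
> 1. The learner plays at most $K$ episodes, with no reward information.
> 2. For $t=1,2,\dots$, a designer submits a reward $r^t$, and the learner returns a policy $\hat\pi^t$ without playing further episodes.

The designer may compute $r^t$ by any rule from $\hat\pi^1,\dots,\hat\pi^{t-1}$ and its own random seed. It may know the true MDP and the learner's algorithm, and it has unlimited computing power. Our guarantee also holds if it sees the learner's exploration policies, its estimated value functions, and the half of the episodes that we call *open*.

Some information must stay hidden for any saving to be possible. A designer that could read the learner's entire memory, including its random seed, could simulate the planner and submit the worst reward first. Answering one reward would then be as hard as answering all of them.

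## 3 Main Results

Our main theorem bounds the error on every reward in an unending sequence.

**Theorem 3.1.** *There are an absolute constant $c$ and an algorithm with the following property. Given $K\ge2$ and $\delta\in(0,1)$, it plays at most $K$ episodes. Let $\iota=\log(SAHK)$. For every MDP and every designer, with probability at least $1-\delta$, simultaneously for all $t\ge1$,*
$$V^\star(r^t)-V^{\hat\pi^t}(r^t)\le c\,\iota^3H\sqrt{\frac{D\,\big(\min\{S,\log t\}+\log(e/\delta)\big)}{K}}.\tag{1}$$
*In particular, for any $\epsilon\in(0,H]$ and $M\le\infty$, the first $M$ policies are all $\epsilon$-optimal with*
$$K=\tilde O\left(\frac{H^2D}{\epsilon^2}\Big(\min\{S,\log M\}+\log\frac e\delta\Big)\right).$$
*On the same event, an alternative planner using the same data satisfies (1) for all reward functions simultaneously, with $S$ in place of the minimum.*

Here $H^2D$ equals $H^3SA$ in the non-stationary case and $H^2SA$ in the stationary case. Exploration and each planning call take $\operatorname{poly}(S,A,H,K)$ real arithmetic operations, counting $\exp$ and $\log$ as operations.

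**Algorithm overview.** The algorithm has four parts.

1. Each sufficiently visited row $x$ holds an *estimator*. When queried with $f:\mathcal S\to[0,1]$, it returns an estimate of $P_xf$ lying between $\min f$ and $\max f$.
2. Each row has an uncertainty $b(x)\in(0,1]$. Dynamic programming treats $b(x)$ as a probability of stopping at that row.
3. Exploration tries to maximize the probability of stopping. Every policy is played twice: one episode updates the uncertainties, and the other supplies samples to the estimators.
4. Planning runs the same dynamic program with the submitted reward.

Sections 3.1 and 3.2 describe the two phases, and Section 3.3 constructs the estimator. The parameters are
$$\Lambda=\lceil\log_2(KH)\rceil,\qquad \delta_0=\frac{\delta}{3D\Lambda},\qquad \beta_t=\Big\lceil c_1\iota^4\Big(\min\{S,\log t\}+\iota+\log\frac1\delta\Big)\Big\rceil,\qquad\beta=\beta_1,$$
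where $c_1$ is a sufficiently large absolute constant. We allow $t=\infty$.

### 3.1 Exploration Phase

Both phases use the following subroutine, whose inputs are uncertainties $b$ and a nonnegative reward $\rho$.

> **Algorithm 1: Backup$(b,\rho)$.** Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:
> 1. For each $(s,a)$, let $x$ be its row at step $h$. If $b(x)<1$, query the estimator of $x$ with $\hat V_{h+1}$ and call the answer $y_h(s,a)$. Otherwise set $y_h(s,a)=0$.
> 2. Set $\hat Q_h(s,a)=\rho_h(s,a)+(1-b(x))\,y_h(s,a)$ and $\hat V_h(s)=\max_a\hat Q_h(s,a)$.
>
> Return the greedy policy for $\hat Q$, breaking ties by a fixed rule.

We use only two kinds of input: $\rho=r/H$ for a reward function $r$, and $\rho=b$, meaning $\rho_h(s,a)=b(x)$. In both cases, backward induction gives $\hat V_h\in[0,1]$. A call is *accurate* if every answer it receives satisfies
$$\big|y_h(s,a)-P_x\hat V_{h+1}\big|\le\sqrt{\frac{b(x)}8\operatorname{Var}_{P_x}(\hat V_{h+1})}+\frac{b(x)}8.\tag{2}$$

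We measure coverage by a single quantity.

**Definition 3.2.** The *stopping probability* of a policy $\pi$ is
$$G^\pi(b)=\mathbb E_\pi\Big[1-\prod_{h=1}^H(1-b(x_h))\Big],$$
and $G^\star(b)=\max_\pi G^\pi(b)$.

A row can remain uncertain without making $G^\star$ large, provided that no policy is likely to reach it.

> **Algorithm 2: Explore.** Every row $x$ starts with tier $i(x)=0$, progress $0$ and an empty buffer. For rounds $k=1,\dots,\lfloor K/2\rfloor$:
> 1. Set $b_k(x)=2^{-i(x)}$ and $\pi_k=\text{Backup}(b_k,b_k)$.
> 2. *Open episode.* Play $\pi_k$, and let $N_k(x)$ be the number of visits to row $x$. Add $\min\{1,b_k(x)N_k(x)\}$ to the progress of each $x$.
> 3. *Sealed episode.* Play $\pi_k$ again. Append each next state to the buffer of the row that produced it.
> 4. *Promotion.* For each $x$ with progress at least $8\beta$, increase $i(x)$ by one. Build a new estimator for $x$, with confidence parameter $\delta_0$, from the first $\beta2^{i(x)}$ states in its buffer. Abort if there are too few. Reset the progress and the buffer of $x$.
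>
> Return the estimators and the final uncertainties $\bar b(x)=2^{-i(x)}$.

The open episodes alone decide when an estimator is built and how many samples it gets. Unless the algorithm aborts, sealed data affect later decisions only through the estimators' answers. The cap in step 2 is needed in the stationary case, where one episode can visit a row many times.

**Theorem 3.3.** *With probability at least $1-\delta$, Algorithm 2 does not abort, every call to Backup in both phases is accurate, and*
$$G^\star(\bar b)\le 1920\,D\Lambda\beta/K.$$
*On this event, the call made by the alternative planner of Section 3.2 is also accurate, for every reward.*

The analysis of both phases rests on the next lemma. For a function $\phi$ of $(h,s,a)$, define
$$\omega_h=\prod_{h'<h}(1-b(x_{h'})),\qquad\langle\phi\rangle_\pi=\mathbb E_\pi\sum_{h=1}^H\omega_h\,\phi_h(s_h,a_h).$$
Since $\omega_hb(x_h)=\omega_h-\omega_{h+1}$, we have $\langle b\rangle_\pi=G^\pi(b)$.

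**Lemma 3.4.** *Suppose an accurate call to Backup$(b,\rho)$ returns $\hat\pi$. Let $\hat v=\mathbb E_{s_1}\hat V_1(s_1)$ and $\xi^\pi=\sqrt{\hat v\,G^\pi(b)}+G^\pi(b)/2$. Then*
$$\langle\rho\rangle_\pi\le\hat v+\xi^\pi\quad\text{for every }\pi,\qquad\qquad\langle\rho\rangle_{\hat\pi}\ge\hat v-\xi^{\hat\pi}.$$
*If $\rho=b$, then $G^\star(b)\le32\,G^{\hat\pi}(b)$.*

Thus each round makes expected progress of order at least $G^\star(b_k)$, while the total available progress is $O(D\Lambda\beta)$. Appendix A.1 proves the lemma and the theorem.

### 3.2 Planning Phase

The planner increases the uncertainties slowly as more rewards arrive. Estimators keep their internal state between calls.

> **Algorithm 3: Plan.** On receiving $r^t$, set $\bar b_t(x)=\min\{1,(\beta_t/\beta)\bar b(x)\}$ and return $\hat\pi^t=\text{Backup}(\bar b_t,r^t/H)$.

The *alternative planner* can be used in place of Algorithm 3. It takes $t=\infty$ and replaces each estimator's answer by its *plain answer*, a sample mean defined in Section 3.3.

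**Theorem 3.5.** *If an accurate call to Backup$(b,r/H)$ returns $\hat\pi$, then*
$$V^\star(r)-V^{\hat\pi}(r)\le4H\sqrt{G^\star(b)}.$$

*Proof.* Write $G=G^\star(b)\le1$. Since $0\le1-\omega_h\le1-\omega_{H+1}$, every policy satisfies
$$0\le V^\pi(r)/H-\langle r/H\rangle_\pi\le G.$$
Since $\hat v\le1$, we also have $\xi^\pi\le\sqrt G+G/2$. Apply Lemma 3.4 to an optimal policy and to $\hat\pi$:
$$\frac{V^\star(r)}H\le\hat v+\sqrt G+\frac{3G}2,\qquad\frac{V^{\hat\pi}(r)}H\ge\hat v-\sqrt G-\frac G2.$$
The difference is at most $2\sqrt G+2G\le4\sqrt G$. ∎

### 3.3 Reusable Transition Estimators

Fix a distribution $p$ on $\mathcal S$. A *querier* submits functions $f_1,f_2,\dots:\mathcal S\to[0,1]$. Each may depend on $p$, on the earlier answers, and on a seed independent of the estimator's samples. The querier may stop at any time.

The estimator receives $m\ge16$ independent samples from $p$ and a confidence parameter $\delta$. Set
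$$L=\lceil\log_2m\rceil+1,\qquad n=\lfloor m/L\rfloor,\qquad B=1+\log(S(n+1)),\qquad J=54m^3,$$
$$w_j=\frac{\delta}{8LJj^2},\qquad\kappa_j=\frac{B\,(1+\log(1/w_j))}{n},\qquad\lambda_j=4\kappa_j.$$

Form $L$ disjoint groups of $n$ samples, with empirical distributions $\hat p_1,\dots,\hat p_L$. Let $\mu_0$ be uniform on $\mathcal S$, and let $\mu_l=(n\hat p_l+\mu_0)/(n+1)$ for $1\le l\le L$. The estimator maintains functions $u_0,\dots,u_L:\mathcal S\to\mathbb R$, initially zero. They define a chain of models
$$q_l(s)=\frac{\mu_l(s)\,e^{u_l(s)}}{\mu_le^{u_l}},\qquad l=0,\dots,L.$$
*Link* $l$ joins $q_l$ to $q_{l+1}$. The *plain answer* to a query $f$ is $\hat p_Lf$.

> **Algorithm 4: Answering the $j$-th query $f_j$.** If $\log j>S$, return the plain answer. Otherwise:
> 1. Let $\mathcal T_j$ be the list consisting of $f_j$ and the functions $(f_j-i/n)^2$ for $i=0,\dots,n$.
> 2. Scan, in a fixed order, all *tests* $(l,g,\eta)$ with $0\le l<L$, $g\in\mathcal T_j$ and $\eta\in\{\pm2^{-1},\dots,\pm2^{-L}\}$. A test *fires* if
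> $$\log\big(q_le^{2\eta g}\big)+2\log\big(q_{l+1}e^{-\eta g}\big)\le-\lambda_j.\tag{3}$$
> 3. When a test fires, set $u_l\leftarrow u_l+2\eta g$ and $u_{l+1}\leftarrow u_{l+1}-\eta g$, and restart the scan.
> 4. After a complete scan with no firing, return $q_0f_j$.

**Theorem 3.6.** *There is an absolute constant $c_0$ such that the following holds. Algorithm 4 always answers a query within $J$ tests. For every $p$ and every querier, with probability at least $1-\delta$, all answers $y_j$ satisfy*
$$|y_j-pf_j|\le\sqrt{\gamma_j\operatorname{Var}_p(f_j)}+\gamma_j,\qquad\gamma_j=\frac{c_0\log^4(Sm)}{m}\Big(\min\{S,\log j\}+\log\frac m\delta\Big).$$
*On the same event, the plain answer satisfies this bound with $\gamma_\infty$ for all $f:\mathcal S\to[0,1]$ simultaneously.*

The proof is in Appendix A.2. It uses the potential $\sum_l2^l\log(\mu_le^{u_l})$. A firing on link $l$ lowers the potential by at least $4\cdot2^l\kappa_j$. The information that the firing reveals about the two adjacent groups can account for only $3\cdot2^l\kappa_j$ of this decrease. The remainders must sum to at most $\log S$, which leaves no room for a firing on the last link.

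## 4 Lower Bound

The rate in Theorem 3.1 is necessary even if the rewards are announced before exploration.

**Theorem 4.1.** *There are absolute constants $C,c'>0$ such that the following holds in both the stationary and the non-stationary case. Let $\ell=\min\{S,\log M\}$, and suppose that $H\ge C\log S$, $\ell\ge C\log(SAH)$ and $0<\epsilon\le H/40$. There is a fixed list of at most $M$ rewards with this property: if an algorithm plays at most $K$ episodes and, on every MDP, returns $\epsilon$-optimal policies for the whole list with probability at least $1/2$, then*
$$K\ge c'H^2D\,\ell/\epsilon^2.$$

The non-stationary rate is due to Chen and Zhang [4], building on [9, 15]. Appendix B gives a short proof that also covers stationary transitions. It uses the tree and nearly orthogonal sign vectors of [9], and the waiting state of [5]. Each of $\Theta(D)$ rows hides $\Theta(\ell)$ bits that can be decoded from the returned policies, while an episode reveals only $O(\epsilon^2/H^2)$ bits.

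For $H\gtrsim\log S$ and sufficiently small $\epsilon/H$ and $\delta$, one reward already requires $\Omega(H^2D\log(1/\delta)/\epsilon^2)$ episodes [5]. This matches the confidence term in Theorem 3.1. It also covers the regime $\ell<C\log(SAH)$ up to a logarithmic factor.

## 5 Conclusion

In tabular MDPs, $M$ rewards designed by trial and error have the same minimax sample complexity, up to logarithmic factors, as $M$ rewards known from the start. The quadratic dependence on $S$ in reward-free exploration is needed only when the designer submits exponentially many rewards or can inspect the learner's data.

We have not optimized the logarithms or the running time, and we do not know the exact logarithmic price of adaptivity in this problem. It would also be useful to extend the result to function approximation, where an explicit distribution over next states cannot be stored.

## Appendix A. Proofs for the Main Results

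Section A.1 uses Theorem 3.6, which is proved independently in Section A.2.

### A.1 Exploration Phase

**Proof of Lemma 3.4.** Fix $\pi$. We drop it from $\langle\cdot\rangle_\pi$ and write $G=G^\pi(b)$. For functions $F_1,\dots,F_{H+1}$ on $\mathcal S$, we let $F$ and $PF$ denote the maps sending $(h,s,a)$ to $F_h(s)$ and to $P_xF_{h+1}$. If $F_{H+1}=0$, telescoping $\omega_hF_h(s_h)$ gives
$$\big\langle F-(1-b)PF\big\rangle=\mathbb E F_1(s_1).\tag{4}$$

Define
$$\Delta=\hat V-(1-b)P\hat V,\qquad \zeta=(1-b)\,|y-P\hat V|.$$
By (4), $\langle\Delta\rangle=\hat v$. The recursion in Backup gives $\Delta\ge\rho-\zeta$ at every action, and $\Delta\le\rho+\zeta$ at greedy actions. Both displayed claims of the lemma therefore follow once we show $\mathcal E:=\langle\zeta\rangle\le\xi^\pi$.

Let $\sigma^2=P(\hat V^2)-(P\hat V)^2$. Equation (4) with $F=\hat V^2$ gives $\langle(1-b)P(\hat V^2)\rangle\le\langle\hat V^2\rangle$. Using also $1-b\ge(1-b)^2$,
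$$\langle(1-b)\sigma^2\rangle\le\big\langle\hat V^2-((1-b)P\hat V)^2\big\rangle=\big\langle\Delta\cdot(\hat V+(1-b)P\hat V)\big\rangle\le2(\hat v+\mathcal E).$$
The last step holds because the factor multiplying $\Delta$ lies in $[0,2]$, and $\max\{\Delta,0\}\le\Delta+\zeta$.

By (2), $\zeta\le\sqrt{b(1-b)\sigma^2/8}+b/8$. This also holds where $b=1$, since there $\zeta=0$. Cauchy–Schwarz now gives
$$\mathcal E\le\frac12\sqrt{G(\hat v+\mathcal E)}+\frac G8\le\frac12\sqrt{G\hat v}+\frac{\mathcal E}2+\frac G4,$$
where we used $\frac12\sqrt{G\mathcal E}\le\mathcal E/2+G/8$. Hence $\mathcal E\le\xi^\pi$.

Finally, let $\rho=b$. For any $\pi$,
$$G^\pi\le\hat v+\sqrt{\hat vG^\pi}+\tfrac12G^\pi\le2\hat v+\tfrac34G^\pi,$$
so $G^\star\le8\hat v$. For the returned policy,
$$\hat v\le\tfrac32G^{\hat\pi}+\sqrt{\hat vG^{\hat\pi}}\le2G^{\hat\pi}+\tfrac12\hat v,$$
so $\hat v\le4G^{\hat\pi}$. ∎

We will use the following inequalities, valid for $z_1,\dots,z_H\in[0,1]$:
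$$\frac12\min\Big\{1,\sum_hz_h\Big\}\le1-\prod_h(1-z_h)\le\min\Big\{1,\sum_hz_h\Big\}.\tag{5}$$
The upper bound is the union bound. The lower bound follows from $\prod_h(1-z_h)\le e^{-\sum_hz_h}$.

**Proof of Theorem 3.3.** A row needs at least $8\beta2^{i-1}$ open visits to be promoted to tier $i\ge1$. So every estimator has $m=\beta2^i\le KH$ samples, and all tiers lie in $\{0,\dots,\Lambda-1\}$. We take $c_1$ large enough that $\beta\ge\max\{16,\log(1/\delta_0)\}$.

*Step 1: a run that never aborts.* For every row $x$ and tier $i$, draw an independent infinite sequence $Z_{x,i}$ of i.i.d. states from $P_x$. When a sealed episode uses $x$ while $x$ is in tier $i$, let its next state be the first unread entry of $Z_{x,i}$. Initial states, open episodes and the designer use separate independent randomness. This generates the interaction with the correct law.

Define the *ideal run* by one change. On promotion from tier $i$, the new estimator receives the first $\beta2^{i+1}$ entries of $Z_{x,i}$, whether or not they have all been read. If they have been read at every promotion, the real run does not abort and coincides with the ideal run. We analyze the ideal run.

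Let $\mathcal F_k$ be its history before round $k$, including all entries given to estimators. A sequence $Z_{x,i}$ is given to an estimator only after $x$ leaves tier $i$, so the unread entries of the sequences still in use are fresh. Given $\mathcal F_k$, the two episodes of round $k$ are therefore independent trajectories of $\pi_k$.

*Step 2: all calls are accurate.* Fix $(x,i)$ and condition on all the underlying randomness except $Z_{x,i}$. In the ideal run, the paths of the sealed episodes influence no decision. The sequence $Z_{x,i}$ affects tiers, policies, open episodes, rewards and queries only through the answers of the estimator built from it. The rest of the system, including the designer and the other estimators, is thus a querier in the sense of Section 3.3.

A union bound shows that the conclusion of Theorem 3.6 holds for all estimators with probability at least $1-D\Lambda\delta_0=1-\delta/3$.

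By the end of planning call $t$, an estimator has received $j\le H(K+t)\le2HKt$ queries. For these $j$,
$$\min\{S,\log j\}\le\min\{S,\log t\}+\iota,\qquad\log(Sm)\le\iota,\qquad\log(m/\delta_0)=O(\iota+\log(1/\delta)).$$
For $c_1$ large enough, this gives $\gamma_j\le\beta_t/(8m)$, and likewise $\gamma_\infty\le\beta_\infty/(8m)$.

Exploration queries are covered by the case $t=1$. In round $k$, a queried row has $m=\beta/b_k(x)$, so $\gamma_j\le b_k(x)/8$. In planning call $t$, a queried row has $\bar b_t(x)=\beta_t/m$, so $\gamma_j\le\bar b_t(x)/8$. This proves (2) in both phases. The statement about plain answers proves it for the alternative planner.

*Step 3: the buffers are large enough.* Fix $(x,i)$. In rounds where $x$ has tier $i$, let $X_k=\min\{1,2^{-i}N_k(x)\}$, and define $X_k'$ in the same way from the sealed episode. In other rounds, set both to zero. Given $\mathcal F_k$, they are independent, lie in $[0,1]$, and have a common mean $\nu_k$. By convexity,
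$$\mathbb E\big[(3/2)^{X_k}2^{-X'_k}\mid\mathcal F_k\big]\le(1+\nu_k/2)(1-\nu_k/2)\le1.$$
The running product is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $1/\delta_0$ with probability at least $1-\delta_0$.

At promotion from tier $i$ we have $\sum_kX_k\ge8\beta$. On the event just described,
$$\sum_kX_k'\ge\frac{8\beta\log(3/2)-\log(1/\delta_0)}{\log2}\ge2\beta.$$
The sealed episodes have then read at least $2^i\cdot2\beta$ entries of $Z_{x,i}$, as required. This holds for all $(x,i)$ with probability at least $1-\delta/3$.

*Step 4: coverage.* Let $Y_k=\min\{1,\sum_xb_k(x)N_k(x)\}$. This is at most the total progress added in round $k$. Each row gains at most $8\beta+1$ progress in each tier, so
$$\sum_kY_k\le9D\Lambda\beta.$$
Let $\bar Y_k=\mathbb E[Y_k\mid\mathcal F_k]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E\exp\big(\sum_k(\bar Y_k/2-Y_k)\big)\le1$. By Markov's inequality, with probability at least $1-\delta/3$,
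$$\sum_k\bar Y_k\le2\sum_kY_k+2\log(3/\delta)\le20D\Lambda\beta.$$

Suppose the events of Steps 2–4 all hold. The function $G^\star$ is monotone and $\bar b\le b_k$. By Lemma 3.4 and (5),
$$G^\star(\bar b)\le G^\star(b_k)\le32\,G^{\pi_k}(b_k)\le32\,\bar Y_k.$$
Averaging over the $\lfloor K/2\rfloor\ge K/3$ rounds gives $G^\star(\bar b)\le1920D\Lambda\beta/K$. ∎

### A.2 Reusable Transition Estimators

We condition on the querier's seed, so that it is deterministic. Call query $j$ *early* if $\log j\le S$. Define the potential
$$\Phi=\sum_{l=0}^L2^l\log(\mu_le^{u_l}),$$
and let $\Sigma$ be the sum of $2^l\kappa_j$ over all firings so far, where $l$ is the link and $j$ the query of the firing.

Initially $\Phi=0$. A firing on link $l$ changes $\Phi$ by $2^l$ times the left side of (3), and leaves $\sum_l2^lu_l$ unchanged. Hence, at all times,
$$\Phi\le-4\Sigma,\qquad\sum_{l=0}^L2^lu_l=0.\tag{6}$$

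**Lemma A.1.** *Every query is answered within $J$ tests.*

*Proof.* Fix a state $s$. Since $\mu_l(s)\ge e^{-B}$, equation (6) gives
$$\Phi\ge\sum_l2^l(u_l(s)-B)\ge-2^{L+1}B\ge-8mB.$$
Each firing lowers $\Phi$ by at least $B/n$, so there are at most $8mn$ firings. A query therefore needs at most $9mn$ scans. Each scan has at most $2L^2(n+2)\le6L^2n$ tests, and $54m(nL)^2\le J$. ∎

The next lemma is a one-sided deviation bound. It requires no bound on the function $u$.

**Lemma A.2.** *For fixed $u:\mathcal S\to\mathbb R$, $z\ge0$ and $1\le l\le L$,*
$$\Pr\Big[\log(\mu_le^u)<pu-\frac{1+Bz}{n}\Big]\le e^{-z}.$$

*Proof.* The event is unchanged by adding a constant to $u$, so assume $pu=Bz/n$. It then reads $\mu_le^u<e^{-1/n}$.

If $\max u\ge B-1$, the uniform component of $\mu_l$ gives $\mu_le^u\ge e^{B-1}/(S(n+1))=1$, and the event is empty. So suppose $u\le B-1$. Since $e^{-1/n}\le n/(n+1)$, the event implies $\hat p_le^u<1$.

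We claim that
$$\exp\big(-(e^v-1)/B\big)\le1-v/B\qquad\text{for all }v\le B-1.$$
Let $\varphi(v)=(e^v-1)/B+\log(1-v/B)$. The sign of $\varphi'(v)$ is that of $e^v(B-v)-B$. This expression is increasing on $(-\infty,B-1]$ and vanishes at $0$. Hence $\varphi\ge\varphi(0)=0$ on this range, which is the claim.

By Markov's inequality and independence of the samples,
$$\Pr[\hat p_le^u<1]\le\Big(p\,e^{-(e^u-1)/B}\Big)^n\le(1-pu/B)^n\le e^{-z}.\qquad∎$$

**Lemma A.3.** *With probability at least $1-\delta/3$, no test on link $L-1$ ever fires.*

*Proof.* Give the $i$-th test executed for early query $j$ the *label* $(j,i)$. By Lemma A.1, we need only labels with $i\le J$. Order labels lexicographically, and give $(j,i)$ weight $w_j$. The total weight is at most $\delta/(4L)$, so
$$\sum_{I\ne\emptyset}\ \prod_{(j,i)\in I}w_j\le e^{\delta/(4L)}-1\le\frac{\delta}{3L},\tag{7}$$
where $I$ ranges over sets of labels.

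Fix $l\in\{1,\dots,L\}$ and condition on all groups except group $l$. For each nonempty $I$, simulate the interaction with the querier, with one change: a test on a link touching $q_l$ is declared to fire exactly when its label belongs to $I$. All other tests are evaluated as usual.

This simulation does not use group $l$. The other tests involve only other models, the updates involve only $g$ and $\eta$, and early answers involve only $q_0$. If the simulation reaches the last label in $I$, let $u^I$ be the value of $u_l$ just after that test. Otherwise let $u^I=0$. In either case, $u^I$ is fixed under our conditioning.

Apply Lemma A.2 to $u^I$ with $z=\sum_{(j,i)\in I}\log(1/w_j)$. Since $I$ is nonempty and $B\ge1$, we have $(1+Bz)/n\le\sum_{(j,i)\in I}\kappa_j$. By (7), with probability at least $1-\delta/(3L)$,
$$\log(\mu_le^{u^I})\ge pu^I-\sum_{(j,i)\in I}\kappa_j\qquad\text{for all nonempty }I.$$
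With probability at least $1-\delta/3$, this holds for every $l\ge1$. Assume that it does.

Consider any moment of the real interaction, and let $I_l$ be the set of labels of the firings so far on links touching $q_l$. If $I_l$ is nonempty, induction over the tests shows that its simulation reproduces the real interaction through the last label in $I_l$. Thus $u_l=u^{I_l}$. If $I_l$ is empty, then $u_l=0$. In both cases,
$$\log(\mu_le^{u_l})\ge pu_l-\sum_{(j,i)\in I_l}\kappa_j\qquad(1\le l\le L).$$
For $l=0$ we have, deterministically,
$$\log(\mu_0e^{u_0})\ge\max u_0-\log S\ge pu_0-\log S.$$

Multiply these inequalities by $2^l$ and add them. The terms $pu_l$ cancel by (6). A firing on link $l$ during query $j$ is charged at most $(2^l+2^{l+1})\kappa_j$. Therefore
$$-4\Sigma\ge\Phi\ge-\log S-3\Sigma,$$
so $\Sigma\le\log S$ at all times. A single firing on link $L-1$ would contribute $2^{L-1}\kappa_j\ge mB/n>\log S$. ∎

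**Lemma A.4.** *When early query $j$ is answered, every $g\in\mathcal T_j$ and every $0\le l<L$ satisfy*
$$|q_lg-q_{l+1}g|\le3\sqrt{\lambda_j\big(\operatorname{Var}_{q_l}(g)+\operatorname{Var}_{q_{l+1}}(g)\big)}+2\lambda_j.\tag{8}$$

*Proof.* Write $\lambda=\lambda_j\ge1/n$, and let $v\le1$ be the sum of the two variances. For $g$ with values in $[0,1]$ and $|\theta|\le1$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives
$$\log(qe^{\theta g})\le\theta\,qg+\theta^2\operatorname{Var}_q(g).$$
No test fired in the last scan, for either sign of $\eta$. Hence
$$|q_lg-q_{l+1}g|\le\frac{\lambda}{2\eta}+2\eta v\qquad\text{for all }\eta\in\{2^{-1},\dots,2^{-L}\}.$$
If $v\le\lambda$, the choice $\eta=1/2$ gives at most $2\lambda$. Otherwise $\eta_*=\frac12\sqrt{\lambda/v}$ lies in $[2^{-L},1/2]$. Some available $\eta$ then lies in $[\eta_*,2\eta_*]$, and it gives at most $3\sqrt{\lambda v}$. ∎

**Proof of Theorem 3.6.** Lemma A.1 bounds the number of tests. For accuracy we use Bernstein's inequality: for fixed $g:\mathcal S\to[0,1]$, with probability at least $1-2e^{-z}$,
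$$|\hat p_Lg-pg|\le\sqrt{2z\operatorname{Var}_p(g)/n}+z/n.\tag{9}$$

*Step 1: the last model is accurate.* Simulate the early queries with every test on link $L-1$ declared not to fire. The proof of Lemma A.1 shows that this simulation answers each query. Its queries are independent of group $L$.

Apply (9) to every function in each simulated list $\mathcal T_j$, with $z=\log(1/w_j)$. The total failure probability is at most $\sum_j2(n+2)w_j\le\delta/4$.

On the event of Lemma A.3, the real early queries equal the simulated ones, and $q_L=\mu_L$. Since $|\mu_Lg-\hat p_Lg|\le1/n$, we obtain
$$|q_Lg-pg|\le\sqrt{\lambda_j\operatorname{Var}_p(g)}+\lambda_j\qquad\text{for all early }j\text{ and all }g\in\mathcal T_j.$$
Thus, setting $q_{L+1}=p$, inequality (8) also holds for $l=L$.

*Step 2: accuracy passes along the chain.* Fix an early query $f=f_j$ and write $\lambda=\lambda_j$. Choose $i\in\{0,\dots,n\}$ with $|i/n-pf|\le1/n$. Put $g=(f-i/n)^2$ and $\sigma_l=\sqrt{q_lg}$. Both $\operatorname{Var}_{q_l}(g)$ and $\operatorname{Var}_{q_l}(f)$ are at most $\sigma_l^2$. By (8),
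$$|\sigma_l^2-\sigma_{l+1}^2|\le3\sqrt\lambda\,(\sigma_l+\sigma_{l+1})+2\lambda.$$
It follows that $|\sigma_l-\sigma_{l+1}|\le4\sqrt\lambda$. Indeed, this is immediate if $\sigma_l+\sigma_{l+1}\le2\sqrt\lambda$, and otherwise we divide by that sum.

Also $\sigma_{L+1}\le\sqrt{\operatorname{Var}_p(f)}+1/n$, and $1/n\le\sqrt\lambda$. So for every $l$,
$$\sigma_l\le\sqrt{\operatorname{Var}_p(f)}+5(L+1)\sqrt\lambda.$$
Now apply (8) to $f$ and sum over $l=0,\dots,L$:
$$|q_0f-pf|\le5(L+1)\sqrt{\lambda\operatorname{Var}_p(f)}+25(L+1)^2\lambda.$$
We have $n\ge m/(2L)$, $L=O(\log m)$, $B=O(\log(Sm))$ and $\log(1/w_j)=O(\log j+\log(m/\delta))$. Hence $25(L+1)^2\lambda_j\le\gamma_j$ for a suitable $c_0$.

*Step 3: plain answers.* Apply (9) to all functions with values in $\{0,1/n,\dots,1\}$, with $z=S\log(n+1)+\log(6/\delta)$. The total failure probability is at most $\delta/3$.

Rounding any $f$ to this grid changes its means and its standard deviation by at most $1/n$. Therefore, simultaneously for all $f:\mathcal S\to[0,1]$,
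$$|\hat p_Lf-pf|\le\sqrt{2z\operatorname{Var}_p(f)/n}+5z/n.$$
For a suitable $c_0$, we have $5z/n\le\gamma_\infty$. This proves the claim about plain answers and covers all queries that are not early.

The failure probabilities sum to $\delta/3+\delta/4+\delta/3<\delta$. ∎

### A.3 Proof of Theorem 3.1

Work on the event of Theorem 3.3. Since $\beta_t\ge\beta$, the two sides of (5) give, for every $t\le\infty$,
$$G^\star(\bar b_t)\le\frac{2\beta_t}{\beta}\,G^\star(\bar b)\le\frac{3840\,D\Lambda\beta_t}{K}.$$
All planning calls are accurate, so Theorem 3.5 yields
$$V^\star(r^t)-V^{\hat\pi^t}(r^t)\le4H\sqrt{3840\,D\Lambda\beta_t/K}.$$
Since $\Lambda\beta_t=O\big(\iota^6(\min\{S,\log t\}+\log(e/\delta))\big)$, this is (1). The same argument with $t=\infty$ applies to the alternative planner, for every reward. Solving (1) for $K$ gives the episode bound.

A call to Backup makes at most $SAH$ queries. Each query takes at most $54(KH)^3$ tests, and each test takes $O(S)$ operations. The running time is therefore polynomial. ∎

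## Appendix B. Proof of the Lower Bound

We prove Theorem 4.1, taking $C$ sufficiently large throughout.

**States and arms.** Let $d=\lfloor\ell/4\rfloor$, and let $n$ be the largest power of two not exceeding $S/8$. The MDP has a complete binary tree with $n$ leaves, an absorbing state $\bot$, and $2d$ absorbing states $(l,\sigma)\in[d]\times\{\pm1\}$. At an inner node, action $1$ moves left and all other actions move right.

In the stationary case, episodes start at the root. In the non-stationary case, they start at an additional waiting state. There, action $1$ stays put at steps $h<\lfloor H/4\rfloor$, and every other choice of step and action leads to the root. The construction uses at most $S$ states, and we pad it with unreachable ones.

An *arm* is a reachable row at a leaf. There are $nA$ arms in the stationary case and $nA\lfloor H/4\rfloor$ in the non-stationary case. One arm, the *default*, leads to $\bot$. Number the others $1,\dots,N$, so that $N=\Theta(D)$ and $N\le SAH$. They lead to the states $(l,\sigma)$. Every episode uses exactly one arm and is absorbed by step $H/2$.

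**Transitions.** Let $W=\lfloor e^{d/16}/N\rfloor$. Then $NW\le M$, and $\log W\ge d/32$ because $\ell\ge C\log(SAH)$.

Choose vectors $z_{i,w}\in\{\pm1\}^d$, for $(i,w)\in[N]\times[W]$, with all pairwise inner products at most $d/2$. Such vectors exist: for uniformly random vectors, Hoeffding's inequality bounds the failure probability of a pair by $e^{-d/8}$, and there are fewer than $e^{d/8}$ pairs.

Put $\alpha=40\epsilon/H\le1$. For $\theta\in[W]^N$, let arm $i$ lead to $(l,\sigma)$ with probability
$$\frac{1+\alpha\sigma z_{i,\theta_i}(l)}{2d}.$$

**Rewards.** There is one reward $r^{i,w}$ for each $(i,w)$. It is nonzero only at the $H'=\lceil H/2\rceil$ steps $h>H/2$. At those steps it pays $(1+\sigma z_{i,w}(l))/2$ at $(l,\sigma)$, pays $1/2+3\alpha/8$ at $\bot$, and pays nothing elsewhere. Under this reward, arm $i'$ has expected return
$$H'\Big(\frac12+\frac{\alpha}{2d}\,z_{i',\theta_{i'}}^\top z_{i,w}\Big).$$

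**Decoding.** If $\theta_i=w$, arm $i$ beats the default by $H'\alpha/8$. If $\theta_i\ne w$, the default beats every other arm by at least $H'\alpha/8$. Moreover, $H'\alpha/16>\epsilon$.

An $\epsilon$-optimal policy for $r^{i,w}$ therefore uses the default with probability less than $1/2$ exactly when $\theta_i=w$. This probability can be computed from the policy alone, even if the policy is randomized or history-dependent, because all transitions before the arm are known. So $\epsilon$-optimal policies for the whole list determine $\theta$.

**Information.** Draw $\theta$ uniformly from $[W]^N$. Compare each instance with the reference MDP in which all non-default arms are uniform on the $2d$ states. For one arm, the Kullback–Leibler divergence to the reference is at most the $\chi^2$-divergence, which equals $\alpha^2$.

By the chain rule, the divergence between the laws of the whole interaction is at most $K\alpha^2$. This also bounds the mutual information between $\theta$ and the returned policies. Since $\theta$ is recovered with probability at least $1/2$, Fano's inequality gives
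$$K\alpha^2\ge\tfrac12N\log W-\log2=\Omega(D\ell).$$
Substituting $\alpha=40\epsilon/H$ proves the theorem. ∎
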